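# Second-order asymptotics of thermal operations between coherent states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limiting error of the best thermal operation converting many copies of one finite-dimensional state into many copies of another, when both states may be mixed and carry coherence between energy eigenspaces. We assume that the target shares every time-translation symmetry of the input, since otherwise the limiting error is at least 1/2. We also assume non-zero free energy variances, which is then automatic for a coherent target. In trace distance and in infidelity, the error converges to a single-letter optimisation over operations between two Gaussian systems with finitely many modes. This gives the second-order rate at all but countably many errors above a threshold, and the threshold is zero exactly when free energy determines the first-order rate. We deduce an explicit necessary and sufficient condition for resonance, that is, conversion with vanishing error and no dissipation of order $\sqrt n$. For pure states with commensurate energy gaps, we reduce the limiting infidelity to a classical problem. There we show that thermal operations can yield order $\sqrt n$ fewer copies than Gibbs-preserving channels even when the first-order rates agree. The recently discovered decoupling of free energy and coherence thus fails at second order.

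## I. Introduction

### A. Finite-size thermodynamics

Thermal operations describe what can be done to a system using a heat bath and energy-conserving interactions [1,2]. Without coherence between energy eigenspaces, they turn $n$ copies of one state into about $Cn$ copies of another, where $C$ is the ratio of non-equilibrium free energies [3].

Free energy fluctuations change this yield by order $\sqrt n$. Chubb, Tomamichel and Korzekwa found the correction for incoherent states [4], building on Kumagai and Hayashi [5]. The loss disappears when the two states have equal relative fluctuations, an effect called resonance [5,6]. Lipka-Bartosik, Chubb, Renes, Tomamichel and Korzekwa then allowed an arbitrary input, keeping the target incoherent [7]. Their protocol first dephases the input, so it cannot produce coherence. They left the fully coherent problem open, and their work is our starting point.

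### B. Coherent targets

Thermal operations commute with time evolution. This makes coherence a second resource [8], and it can force the rate to vanish [9].

Even the first-order problem was solved only recently. Yamaguchi and Tajima computed the rate $R_{\rm coh}$ allowed by covariance alone [10]. After the pure-state result of Ref. [11], Yamanouchi, Ishii and Shiraishi [12] and Mitsuhashi and Tajima [13] proved that the vanishing-error rate of thermal operations is $\min\{C,R_{\rm coh}\}$. Since $C$ is the rate of Gibbs-preserving channels [14], the two resources decouple at first order. Both papers list the second-order problem for coherent targets as open.

### C. Summary of results

We solve this problem under the symmetry condition that is already necessary at first order. On the scale $\sqrt n$, thermal operations act as the covariant operations that never increase one observable, the free energy fluctuation. Theorem 2 makes this exact, with or without a battery. Theorem 4 identifies all resonant transformations. Theorems 5 and 6 treat pure states with commensurate gaps, in infidelity, and disprove decoupling at second order.

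Section II sets up the problem, Sec. III states the results and Sec. IV discusses them. Section V proves the main theorem, and Sec. VI lists what remains open. The other proofs are in the appendices.

## II. Framework

Logarithms are natural, and the inverse temperature $\beta\in(0,\infty)$ is fixed. We identify a positive matrix $\tau$ with the functional $A\mapsto\operatorname{Tr}\tau A$. For a positive functional $\tau$ and a state $\varphi$, put

$$
T(\tau,\varphi)=\sup_{0\le A\le1}[\varphi(A)-\tau(A)],\qquad
\sqrt{F(\tau,\varphi)}=\tfrac12\inf_{A>0}[\varphi(A)+\tau(A^{-1})].\tag{1}
$$

The infimum is over bounded, invertible, positive operators. For states these are the trace distance and the fidelity [15].

The error $\delta$ is either $T$ or $1-F$. In both cases $\delta\le1$, and $\delta$ is convex and non-increasing in $\tau$. It is uniformly norm-continuous in both arguments on bounded sets.

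### A. Resource theory of thermodynamics

A thermal operation appends a finite-dimensional bath in its Gibbs state, applies a unitary commuting with the total Hamiltonian, and discards a subsystem. It is Gibbs-preserving and covariant under time translations.

The input ($i=1$) and target ($i=2$) are finite-dimensional, with Hamiltonians $H_i$, Gibbs states $\gamma_i$ and states $\rho_i$. Copies do not interact. As in Ref. [7], we allow a battery whose level $|1\rangle$ has energy $w\in\mathbb R$ relative to $|0\rangle$. For $w=0$ the battery is omitted. The optimal error is

$$
\epsilon(n,m,w)=\inf_{\mathcal T\ \text{thermal}}\delta\Big(\mathcal T(\rho_1^{\otimes n}\otimes|0\rangle\langle0|),\ \rho_2^{\otimes m}\otimes|1\rangle\langle1|\Big).
$$

The optimal rate $R_n^*(\epsilon)$ is the largest $m/n$ with $\epsilon(n,m,0)\le\epsilon$.

### B. Information-theoretic and statistical notions

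Let $D_i=\operatorname{Tr}\rho_i(\ln\rho_i-\ln\gamma_i)$, with $\ln\rho_i$ set to zero on the kernel. Define

$$
L_i=\ln\rho_i-\ln\gamma_i-D_i,\qquad V_i=\operatorname{Tr}\rho_iL_i^2,\qquad C=\frac{D_1}{D_2},\qquad \xi=\frac{V_1}{CV_2}.
$$

We write $\Phi$ for the standard normal distribution function, and $x_+=\max\{x,0\}$. The sesquinormal distribution of Ref. [7] can be written as

$$
S_\nu(x)=\sup_t\big[\Phi(t)-\Phi\big((t-x)/\sqrt\nu\big)\big].
$$

### C. Time-translation symmetry

Following Ref. [13], let $G$ be the closure of $\{(e^{-itH_1},e^{-itH_2}):t\in\mathbb R\}$. This is a torus. Its Lie algebra $\mathfrak g$ consists of pairs $h=(h_1,h_2)$ of Hermitian matrices with $[h_i,H_i]=0$. We write $\mathcal U_g$ for the action of $g\in G$ on any number of copies. By continuity, time covariance is the same as $G$-covariance.

**Standing assumptions.** Throughout, $V_1,V_2>0$, and

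$$
\text{every }g\in G\text{ that fixes }\rho_1\text{ also fixes }\rho_2.\tag{S}
$$

If (S) fails for some $g$, every covariant output is equally far from $\rho_2^{\otimes m}$ and $\mathcal U_g\rho_2^{\otimes m}$. These become perfectly distinguishable, so the error is asymptotically at least $1/2$. Also, $V_i=0$ means $L_i\rho_i=0$, which implies $[\rho_i,H_i]=0$. Hence, given (S), a coherent target forces both variances to be positive.

For $\rho=\sum_jp_j|j\rangle\langle j|$ and $0<t<1$, let

$$
I_t(\rho,X)=\sum_{p_j+p_l>0}\frac{(p_j-p_l)^2\,|X_{jl}|^2}{tp_j+(1-t)p_l}.
$$

Theorem 1 of Ref. [10] states that, under (S), the optimal vanishing-error rate of covariant channels is

$$
R_{\rm coh}=\sup\{R\ge0:\ I_t(\rho_1,h_1)\ge R\,I_t(\rho_2,h_2)\ \text{ for all }0<t<1,\ h\in\mathfrak g+i\mathfrak g\}.\tag{2}
$$

### D. Gaussian systems

We use the fluctuation algebra of the quantum central limit theorem [16,17], in the following representation.

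Given $\rho$ on $\mathcal H$, let $\mathcal K$ be the Hilbert–Schmidt space of maps $\operatorname{supp}\rho\to\mathcal H$. Put $\Omega=\rho^{1/2}$ and $\mathcal K_0=\Omega^\perp$. Let $\mathfrak F$ be the bosonic Fock space over $\mathcal K_0$, with fields $\phi(v)=a(v)+a^\dagger(v)$. For Hermitian $X$, set

$$
\hat X=\phi\big((X-\operatorname{Tr}\rho X)\Omega\big),\qquad\text{so that}\qquad[\hat X,\hat Y]=\operatorname{Tr}\rho[X,Y].
$$

The *Gaussian system* of $\rho$ is the von Neumann algebra $\mathcal M$ generated by the $e^{i\hat X}$, with the vacuum state $\varphi$.

Its structure is explicit. Let $a_{lj}$ be the annihilation operator of $|l\rangle\langle j|$.

- The matrices commuting with $\rho$ give classical Gaussian variables. These generate a maximal abelian algebra on their own Fock factor.
- Each pair $p_j>p_l$ gives a mode $(\sqrt{p_j}\,a_{lj}+\sqrt{p_l}\,a_{jl}^\dagger)/\sqrt{p_j-p_l}$, which is thermal with Boltzmann ratio $p_l/p_j$.
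- If $p_l>0$, the complementary mode $(\sqrt{p_j}\,a_{jl}+\sqrt{p_l}\,a_{lj}^\dagger)/\sqrt{p_j-p_l}$ commutes with $\mathcal M$.

Thus

$$
\mathcal M\cong L^\infty(\mathbb R^k)\,\bar\otimes\,B(L^2(\mathbb R^\ell)).\tag{3}
$$

The commutant is generated by the classical variables and the complementary modes. Equivalently, it is generated by the *right fields* $\phi(\Omega X)$, with $X$ Hermitian on $\operatorname{supp}\rho$ and $\operatorname{Tr}\rho X=0$.

For a rate $R>0$, define on the Gaussian systems $(\mathcal M_i,\varphi_i)$ of the two states

$$
Z_1=\hat L_1,\qquad Z_2=\sqrt R\,\hat L_2,\qquad W_1(h)=e^{-i\hat h_1},\qquad W_2(h)=e^{-i\sqrt R\,\hat h_2}.
$$

The free energy fluctuations $Z_1$ and $Z_2$ have centred normal laws with variances $V_1$ and $RV_2$. Since $\operatorname{Tr}\rho_i[h_i,L_i]=0$, the operator $Z_i$ commutes with every $W_i(h)$.

## III. Results

### A. The limiting error

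Let $\mu\in\mathbb R$. Call a normal completely positive map $\Lambda:\mathcal M_2\to\mathcal M_1$ with $\Lambda(1)\le1$ *admissible for* $(R,\mu)$ if

$$
\Lambda\big(W_2(h)^\dagger AW_2(h)\big)=W_1(h)^\dagger\Lambda(A)W_1(h)\quad\text{for all }h\in\mathfrak g,\ A\in\mathcal M_2,\tag{4}
$$

$$
\Lambda\big(1\{Z_2+\mu>t\}\big)\le1\{Z_1>t\}\quad\text{for all }t\in\mathbb R.\tag{5}
$$

For $\mu=-\infty$ we omit (5), and for $\mu=+\infty$ only $\Lambda=0$ is admissible. Define

$$
E_R(\mu)=\inf_{\Lambda\ \text{admissible}}\delta(\varphi_1\circ\Lambda,\ \varphi_2).
$$

**Lemma 1 (Regularity).** *The function $E_R(\mu)$ is continuous on $(0,\infty)\times[-\infty,\infty]$ and non-decreasing in $\mu$, with $E_R(+\infty)=1$.*

*Proof.* See Appendix A.

### B. Fully coherent thermodynamics

**Theorem 2 (Limiting error of thermal operations).** *Assume (S) and $V_1,V_2>0$. Suppose that $m_n/n\to R\in(0,\infty)$ and*

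$$
\mu_n:=\frac{m_nD_2+\beta w_n-nD_1}{\sqrt n}\to\mu\in[-\infty,\infty].
$$

*Then, in trace distance and in infidelity,*

$$
\lim_{n\to\infty}\epsilon(n,m_n,w_n)=E_R(\mu).
$$

*The limit is the same if all time-covariant Gibbs-preserving channels are allowed.*

*Proof.* See Sec. V.

No reference frame or catalyst is supplied. The ranks, degeneracies and energy gaps are arbitrary.

**Corollary 3 (Small deviation rate).** *Under the same assumptions, let $\epsilon_0=E_C(-\infty)$. For all but countably many $\epsilon\in(\epsilon_0,1)$,*

$$
R_n^*(\epsilon)=\frac{D_1+E_C^{-1}(\epsilon)/\sqrt n}{D_2}+o(1/\sqrt n).
$$

*For all but countably many $\epsilon\in(0,\epsilon_0)$, the rate converges to $\sup\{R:E_R(-\infty)\le\epsilon\}<C$, where $\sup\emptyset=0$.*

*Proof.* The error is non-decreasing in $m$, because copies can be discarded. It tends to $E_C(\mu)$ for $m=\lfloor Cn+\mu\sqrt n/D_2\rfloor$, and to $E_R(-\infty)$ for $m=\lfloor Rn\rfloor$ with $R<C$. Both limits are continuous and monotone, so the claims hold at every level $\epsilon$ that they take at most once. A monotone function takes only countably many values more than once. ∎

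### C. Resonance

**Theorem 4 (Explicit bounds and resonance).** *Assume (S) and $V_1,V_2>0$. Let $\nu=RV_2/V_1$ and $\mu\in\mathbb R$.*

1. *In trace distance, $E_R(\mu)\ge S_\nu(\mu/\sqrt{V_1})$. If $R\le R_{\rm coh}$ and $\nu\ne1$, then also*
$$E_R(\mu)\le\Phi\Big(\mu\big/\sqrt{|V_1-RV_2|}\Big).$$
2. *For either distance, $E_R(-\infty)=0$ if and only if $R\le R_{\rm coh}$.*
3. *For either distance, $E_R(\mu)=0$ if and only if*
$$\mu\le0,\qquad V_1=RV_2,\qquad R\le R_{\rm coh}.$$
4. *If $V_1=RV_2$ and $R\le R_{\rm coh}$, then in infidelity $E_R(\mu)=1-e^{-\mu_+^2/(4V_1)}$.*

*Proof.* See Appendix B.

For an incoherent target, the lower bound in part 1 is the exact value found in Ref. [7].

### D. Pure states

In this subsection both states are pure, the error is infidelity, and all gaps of $H_1$ and $H_2$ are integer multiples of one unit. Then $R_{\rm coh}=V_1/V_2$. Let $f_1$ and $f_2$ be the densities of $N(0,V_1)$ and $N(\mu,RV_2)$.

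**Theorem 5 (Pure states).** *In this setting,*

$$
E_R(\mu)=1-\max_\pi\Big(\int\sqrt{f_1\cdot(\pi*f_2)}\,\Big)^2,\tag{6}
$$

*where $\pi$ ranges over probability measures on $[0,\infty)$. If $RV_2\ge V_1$, this equals*

$$
1-\frac{2\sqrt{RV_1V_2}}{V_1+RV_2}\exp\Big(-\frac{\mu_+^2}{2(V_1+RV_2)}\Big).\tag{7}
$$

**Theorem 6 (Failure of decoupling).** *In this setting, assume (S) and $\xi>1$, so that $C<R_{\rm coh}$. Let $R_n^{\rm GP}(\epsilon)$ be the optimal rate of Gibbs-preserving channels. For every $\epsilon\in(0,1)$, both $R_n^{\rm GP}(\epsilon)$ and $R_n^*(\epsilon)$ tend to $C$, but*

$$
\liminf_{n\to\infty}\sqrt n\,\big(R_n^{\rm GP}(\epsilon)-R_n^*(\epsilon)\big)>0.
$$

*Proofs.* See Appendix C.

## IV. Discussion and applications

### A. Phenomenological picture

Reference [7] explains its formula by treating free energy as a Gaussian random variable that may only decrease. Theorem 2 is the quantum form of that picture. The variable becomes the observable $Z$, the sum of a classical variable and an oscillator quadrature.

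The observable $Z$ has two roles. By (5) it cannot increase. It also generates time translations, because $Z_1-\beta\hat H_1$ is central, and likewise for the target. Admissible maps therefore resemble the low-temperature cooling maps of Ref. [18], with $Z$ in place of the Hamiltonian.

In Eq. (6), $\pi$ describes an amount of $Z$ released to the environment. Covariance permits a random release, while Gibbs-preserving channels can also compress the wavefunction coherently. This difference is the source of the gap in Theorem 6.

### B. Resonance phenomena

Theorems 2 and 4 show that $\lfloor Cn\rfloor$ copies of the target can be made with vanishing error exactly when $\xi=1$ and $C\le R_{\rm coh}$. If either condition fails, giving up $O(\sqrt n)$ copies does not make the error vanish. So the classical resonance condition survives whenever the first-order rate is $C$, including the boundary case $C=R_{\rm coh}$.

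Applying this in both directions characterises reversibility at second order. The two states must have the same symmetries, and $D$, $V$ and all the $I_t$ must be proportional with one common factor.

With a battery, the full free energy difference $\beta w=nD_1-mD_2$ can be extracted with vanishing error at just one positive rate, $R=V_1/V_2$. It is possible there exactly when $V_1/V_2\le R_{\rm coh}$. This extends the work-assisted resonance of Ref. [7] to coherent targets.

For an example, take a qubit of gap $\Delta$ in the state $\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle$. Then

$$
\frac VD=\frac{(\beta\Delta)^2p(1-p)}{\beta\Delta p+\ln(1+e^{-\beta\Delta})}.
$$

This vanishes at both endpoints, so it takes each positive value below its maximum twice. Each such pair of coherent states is reversible at second order.

### C. Error threshold

For pure states with commensurate gaps and $\xi<1$, Eq. (7) gives the infidelity threshold $\epsilon_0=1-2\sqrt\xi/(1+\xi)$. This Gaussian overlap is familiar from asymptotic cloning [19]. Below the threshold, coherence limits the first-order rate. For every $\epsilon\in(\epsilon_0,1)$,

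$$
R_n^*(\epsilon)=C+\frac1{D_2}\sqrt{\frac{2(V_1+CV_2)}{n}\ln\frac{1-\epsilon_0}{1-\epsilon}}+o(1/\sqrt n).
$$

## V. Derivations

In this section, limits in $n$ are taken along a fixed free ultrafilter. Every bounded sequence then has a limit, and it suffices to prove Theorem 2 for each ultrafilter. The number of copies may be replaced throughout by any sequence tending to infinity. We write $m=m_n$ and $w=w_n$.

From operator algebra theory we use Kaplansky's density theorem and normal extension to the bidual [20].

### A. Convergence of fluctuations

Define a partial isometry $J_n:\mathfrak F\to\mathcal K^{\otimes n}$ as follows. An occupation vector with $k\le n$ particles goes to the normalised symmetric vector with the same occupations and $n-k$ factors $\Omega$. Vectors with more particles go to zero.

An operator $A$ on $\mathcal H^{\otimes n}$ acts on $\psi\in\mathcal K^{\otimes n}$ from the left, and $\langle\psi,A\psi\rangle=\operatorname{Tr}A\psi\psi^\dagger$. We use three notions of convergence.

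- For bounded sequences, $A_n\rightharpoonup A$ means that $J_n^\dagger A_nJ_n\to A$ weakly.
- For bounded sequences, $A_n\to A$ means that $A_nJ_n-J_nA\to0$ strongly, and likewise for the adjoints.
- For Hermitian sequences, $Y_n\Rightarrow\phi(v)$ means that $Y_nJ_n\chi-J_n\phi(v)\chi\to0$ for every finite-particle vector $\chi$.

Every bounded sequence has a weak limit, and taking that limit is a unital completely positive map. The sequences that converge in the second sense form a C\*-algebra, on which the limit is a \*-homomorphism. If $A_n\to A$, $B_n\rightharpoonup B$ and $A_n'\to A'$, then $A_nB_nA'_n\rightharpoonup ABA'$.

**Lemma 7 (Central limit).**

1. *If $Y$ is Hermitian on $\mathcal K$ and $\langle\Omega,Y\Omega\rangle=0$, then $n^{-1/2}\sum_{l=1}^nY^{(l)}\Rightarrow\phi(Y\Omega)$, where $Y^{(l)}$ acts on the $l$-th factor.*
2. *If $Y_n\Rightarrow\phi(v)$, then $f(Y_n)\to f(\phi(v))$ for bounded continuous $f$. For $v\ne0$ this also holds for indicators of intervals.*
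3. *Weak limits of bounded sequences of operators on $\mathcal H^{\otimes n}$ lie in $\mathcal M$. For every $A\in\mathcal M$ there is such a sequence with $A_n\to A$.*

*Proof.* Let $\hat N$ be the number operator. Under $J_n$, the sum in part 1 becomes $a^\dagger(Y\Omega)(1-\hat N/n)^{1/2}$ plus its adjoint, plus a number-preserving term bounded by $\|Y\|\hat N/\sqrt n$. This proves part 1.

For part 2, the hypothesis gives $(Y_n\pm i)^{-1}J_n(\phi(v)\pm i)\chi-J_n\chi\to0$. Finite-particle vectors form a core for $\phi(v)$, so the resolvents converge. Stone–Weierstrass gives the claim for $f\in C_0(\mathbb R)$. Since $\|J_n\chi\|\to\|\chi\|$, the spectral measures converge weakly. This extends the claim to bounded $f$ that are continuous almost everywhere for the limiting spectral measure, which has no atoms if $v\ne0$.

For part 3, left operators commute with right multiplications. By parts 1 and 2, their weak limits commute with the exponentials of all right fields, so they lie in $\mathcal M$.

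Conversely, by Kaplansky's theorem a Hermitian contraction $A\in\mathcal M$ is a strong limit of Hermitian contractions $A^{(j)}$ in the span of the $e^{i\hat X}$. Parts 1 and 2 give a Hermitian sequence converging to each $A^{(j)}$, in the ordinary sense. Clip its spectrum to $[-1,1]$, and let $j$ grow slowly enough with $n$. ∎

### B. The free energy observable

We need observables that converge to $\hat L$ and also control the Gibbs weights. Pinching provides the control, as in Refs. [7,21]. The point of the next lemma is that the pinched observable converges as an operator, so it can be used without dephasing the state.

Let $\tilde\rho=(1-1/n)\rho+\gamma/n$. Let $\sigma_n$ be the pinching of $\tilde\rho^{\otimes n}$ to the eigenspaces of $\gamma^{\otimes n}$, and put

$$
Z^{(n)}=\big(\ln\sigma_n-\ln\gamma^{\otimes n}-nD\big)/\sqrt n .
$$

Since $\sigma_n$ and $\gamma^{\otimes n}$ commute,

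$$
\operatorname{Tr}\gamma^{\otimes n}1\{Z^{(n)}>t\}\le e^{-nD-\sqrt nt},\qquad
1\{Z^{(n)}\le t\}\,\sigma_n\le e^{nD+\sqrt nt}\gamma^{\otimes n}.\tag{8}
$$

**Lemma 8 (Pinched free energy).** *For a fixed finite-particle vector $\chi$ and $\psi=J_n\chi$, we have $\psi\psi^\dagger\le\mathrm{poly}(n)\,\sigma_n$. Moreover, $Z^{(n)}\Rightarrow\hat L$.*

*Proof.* The matrix $\psi$ is a sum of polynomially many tensor products with bounded coefficients. In each product, all but boundedly many factors equal $\Omega$, and the others are unit vectors $v\in\mathcal K$. These satisfy $vv^\dagger\le1\le O(n)\tilde\rho$ and $v^\dagger v\le O(1)\rho$. Also $\rho\le\tilde\rho/(1-1/n)$. The operator Cauchy–Schwarz inequality and the pinching inequality give

$$
\psi\psi^\dagger\le\mathrm{poly}(n)\,\tilde\rho^{\otimes n}\le\mathrm{poly}(n)\,\sigma_n,\qquad \psi^\dagger\psi\le\mathrm{poly}(n)\,\rho^{\otimes n}.
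$$

Let $\Pi_a$ and $\Pi'_a$ be the spectral projections of $\sigma_n$ and $\rho^{\otimes n}$ for $(e^{-a-1},e^{-a}]$, where $a=0,1,\dots$. They have rank at most $e^{a+1}$ and vanish beyond $a=O(n\ln n)$. A squared Hilbert–Schmidt norm is at most the rank times the squared operator norm, so

$$
\|\Pi_a\psi\Pi'_b\|_2^2\le e^{\min\{a,b\}+1}\,\mathrm{poly}(n)\,e^{-\max\{a,b\}}=\mathrm{poly}(n)\,e^{-|a-b|}.
$$

These blocks are orthogonal. On block $(a,b)$, the map $\psi\mapsto(\ln\sigma_n)\psi-\psi\ln\rho^{\otimes n}$ has norm at most $|a-b|+1$. Splitting at $|a-b|=c\ln n$, for a large constant $c$, gives

$$
\|(\ln\sigma_n)\psi-\psi\ln\rho^{\otimes n}\|_2=O(\ln n).
$$

Hence $Z^{(n)}\psi=n^{-1/2}\sum_lY^{(l)}\psi+o(1)$, where $Yv=v\ln\rho-(\ln\gamma)v-Dv$. Since $Y\Omega=L\Omega$, Lemma 7 finishes the proof. ∎

Write $Z_{1,n}$ for this observable on $n$ inputs. Write $Z_{2,n}$ for $\sqrt{m/n}$ times this observable on $m$ outputs. Then $Z_{i,n}\Rightarrow Z_i$.

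### C. Optimality

Let $\mathcal T_n$ be any time-covariant Gibbs-preserving channels, and put $\mathcal E_n(X)=\langle1|\mathcal T_n(X\otimes|0\rangle\langle0|)|1\rangle$. These maps are covariant and trace non-increasing, and

$$
\mathcal E_n(\gamma_1^{\otimes n})\le e^{-\beta w}\gamma_2^{\otimes m}.\tag{9}
$$

With $\tau_n=\mathcal E_n(\rho_1^{\otimes n})$, the error of $\mathcal T_n$ is at least $\delta(\tau_n,\rho_2^{\otimes m})$.

*The limiting map.* Let $\mathfrak A$ be the C\*-algebra of convergent sequences of output operators. By Lemma 7, the limit map $\pi:\mathfrak A\to\mathcal M_2$ is onto. For $a=(a_n)\in\mathfrak A$, let $\Psi(a)\in\mathcal M_1$ be the weak limit of $\mathcal E_n^*(a_n)$.

Extend $\pi$ and $\Psi$ normally to $\mathfrak A^{**}$. There is a central projection $z$ such that $\pi$ vanishes on $(1-z)\mathfrak A^{**}$ and restricts to an isomorphism $z\mathfrak A^{**}\to\mathcal M_2$. Let $\iota$ be its inverse, and set $\Lambda=\Psi\circ\iota$. This map is normal and completely positive, with $\Lambda(1)\le1$. For $a\ge0$,

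$$
\Lambda(\pi(a))=\Psi(za)\le\Psi(a).\tag{10}
$$

*Covariance.* Up to phases, the group elements $e^{-ih/\sqrt n}$ act by sequences of unitaries $u_i$ that converge to $W_i(h)$. Covariance of $\mathcal E_n$ gives $\Psi(u_2^\dagger au_2)=W_1(h)^\dagger\Psi(a)W_1(h)$. By normality this holds on $\mathfrak A^{**}$. Since $z$ is central, (4) follows.

*Monotonicity.* Take $s<t+\mu$, and let $p_n=1\{Z_{1,n}\le s\}$ and $q_n=1\{Z_{2,n}>t\}$. Let $\psi=J_n\chi$ with $\chi$ a finite-particle vector. Lemma 8 and Eqs. (8) and (9) give

$$
\operatorname{Tr}q_n\,\mathcal E_n(p_n\psi\psi^\dagger p_n)\le\mathrm{poly}(n)\,e^{\sqrt n(s-t-\mu_n)}\to0 .
$$

So the positive contraction $\Psi(q)$ vanishes on the range of $1\{Z_1\le s\}$. By (10),

$$
\Lambda(1\{Z_2>t\})\le1\{Z_1>s\}.
$$

Letting $s\uparrow t+\mu$ proves (5) for finite $\mu$, and gives $\Lambda=0$ for $\mu=+\infty$. For $\mu=-\infty$ there is nothing to check. Thus $\Lambda$ is admissible.

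*The error.* For $0\le a\le1$ in $\mathfrak A$,

$$
\lim T(\tau_n,\rho_2^{\otimes m})\ge\varphi_2(\pi(a))-\varphi_1(\Psi(a)).
$$

By Kaplansky's theorem this extends to $\mathfrak A^{**}$. Taking $a=\iota(A)$ and optimising over $A$ gives the lower bound $T(\varphi_1\circ\Lambda,\varphi_2)$.

Likewise, for positive invertible $a\in\mathfrak A$,

$$
\lim2\sqrt{F(\tau_n,\rho_2^{\otimes m})}\le\varphi_2(\pi(a))+\varphi_1(\Psi(a^{-1})).
$$

This also extends to $\mathfrak A^{**}$, because inversion is strongly continuous on elements with spectrum in a fixed compact subinterval of $(0,\infty)$. Take $a=\iota(A)+(1-z)/\eta$, let $\eta\downarrow0$, and optimise over $A$.

For either distance, the limiting error is therefore at least $E_R(\mu)$.

### D. Lifting an admissible map

Let $\rho_{1,h}$ and $\rho_{2,h}$ be the images of $\rho_1^{\otimes n}$ and $\rho_2^{\otimes m}$ under the group element $e^{-ih/\sqrt n}$.

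**Lemma 9 (Lifting).** *For each $\theta>0$ there is an integer $N$, depending only on $\theta$ and $V_1$, with the following property. Let $m/n\to R\in(0,\infty)$, let $\mu\in\mathbb R$, and let $\mathcal C\subset\mathfrak g$ be compact. Then, for large $n$, there are completely positive maps $\mathcal F_n$ with $M_n:=\mathcal F_n^*(1)\le N$ and*

$$
\mathcal F_n(\gamma_1^{\otimes n})\le\mathrm{poly}(n)\,e^{mD_2-nD_1-\sqrt n(\mu-\theta)}\,\gamma_2^{\otimes m},\tag{11}
$$

$$
\lim_n\,\sup_{h\in\mathcal C}\operatorname{Tr}\rho_{1,h}(M_n-1)_+^2\le\theta,\qquad
\lim_n\,\sup_{h\in\mathcal C}\delta\big(\mathcal F_n(\rho_{1,h}),\rho_{2,h}\big)\le E_R(\mu)+\theta.\tag{12}
$$

*Proof. Step 1: binning.* Choose an admissible $\Lambda$ with error at most $E_R(\mu)+\theta/3$. Take $N$ consecutive intervals $(t_a,t_a+\theta]$, placed symmetrically about zero, and put

$$
P_a=1\{t_a<Z_1\le t_a+\theta\},\qquad Q_a=1\{Z_2+\mu\le t_a+\theta\},\qquad P=\sum_aP_a.
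$$

We have $\|\varphi_1(P\cdot P)-\varphi_1\|\le2\sqrt{\varphi_1(1-P)}$. So $N$ can be fixed, in terms of $\theta$ and $V_1$ alone, such that the covariant map $P\Lambda(\cdot)P$ has error at most $E_R(\mu)+2\theta/3$.

By (5), $P_a\Lambda(1-Q_a)P_a=0$. In a Stinespring form $\Lambda=\mathsf V^\dagger\varpi(\cdot)\mathsf V$, this says $\varpi(Q_a)\mathsf VP_a=\mathsf VP_a$. Therefore

$$
\sum_{a,b}P_a\Lambda(Q_aAQ_b)P_b=P\Lambda(A)P.\tag{13}
$$

*Step 2: finite rank.* Use the form (3) of $\mathcal M_2$. Take refining finite partitions of $\mathbb R^k$ that generate the Borel sets. Let $\Theta_s$ average over the cells $c$ of the $s$-th partition and compress to the first $s$ vectors of an oscillator basis:

$$
\Theta_s(A)=\sum_c\sum_{i,j\le s}\langle\chi_{c,i},A\chi_{c,j}\rangle\,1_c\otimes|i\rangle\langle j| .
$$

Here $\chi_{c,i}$ is the product of the normalised indicator of $c$, the vector $|i\rangle$, and a fixed unit vector of the complementary modes.

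By martingale convergence, $\Theta_s(A)\to A$ strongly, and $\omega\circ\Theta_s\to\omega$ in norm for every normal functional $\omega$. Replace the $\chi_{c,i}$ by nearby orthonormal finite-particle vectors, changing $\Theta_s$ by at most $1/s$ in norm. Both properties persist, and after relabelling

$$
\Lambda\Theta_s(A)=\sum_{j,l}\langle\chi_j,A\chi_l\rangle B_{jl},\qquad[B_{jl}]\ge0,\qquad\sum_jB_{jj}\le1,
$$

with finitely many $B_{jl}\in\mathcal M_1$.

Let $\Lambda_s(A)$ be the left side of (13) with $\Lambda\Theta_s$ in place of $\Lambda$. As $s\to\infty$, $\Lambda_s(1)\to P\Lambda(1)P\le1$ strongly and boundedly. Also $\omega\circ\Lambda_s\to\omega(P\Lambda(\cdot)P)$ in norm for normal $\omega$.

The states $\varphi_{i,h}=\varphi_i(W_i(h)^\dagger\cdot W_i(h))$, for $h\in\mathcal C$, form norm-compact sets. Using covariance, we can therefore fix $s$ such that, for all $h\in\mathcal C$,

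$$
\varphi_{1,h}\big((\Lambda_s(1)-1)_+^2\big)\le\theta,\qquad\delta(\varphi_{1,h}\circ\Lambda_s,\varphi_{2,h})\le E_R(\mu)+\theta.\tag{14}
$$

*Step 3: finite $n$.* Apply Lemma 7 to the entries of $[B_{jl}]^{1/2}$. This gives positive block matrices $[B_{jl,n}]$ with $B_{jl,n}\to B_{jl}$. Conjugating the entries by $\max\{1,\sum_jB_{jj,n}\}^{-1/2}$, which converges to $1$, we may assume $\sum_jB_{jj,n}\le1$.

With $\psi_j=J_m\chi_j$, define

$$
\mathcal E_n^*(A)=\sum_{j,l}\langle\psi_j,A\psi_l\rangle B_{jl,n}.
$$

The map $\mathcal E_n$ is completely positive, and trace non-increasing for large $n$. For $X\ge0$, the scalar matrix $[\operatorname{Tr}XB_{jl,n}]$ is positive with trace at most $\operatorname{Tr}X$. So Lemma 8, applied to the target, gives

$$
\mathcal E_n(X)\le(\operatorname{Tr}X)\sum_j\psi_j\psi_j^\dagger\le\mathrm{poly}(n)\,(\operatorname{Tr}X)\,\sigma_m.\tag{15}
$$

Define $P_{a,n}$ and $Q_{a,n}$ as in Step 1, with $Z_{i,n}$ in place of $Z_i$. Set

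$$
\mathcal F_n(X)=\sum_{a,b}Q_{a,n}\,\mathcal E_n(P_{a,n}XP_{b,n})\,Q_{b,n}.
$$

If $\mathsf V_n$ is a Stinespring contraction for $\mathcal E_n$, then $\sum_aQ_{a,n}\mathsf V_nP_{a,n}$ is a Stinespring operator for $\mathcal F_n$. Its norm is at most $\sqrt N$, so $M_n\le N$.

The $P_{a,n}$ commute with $\gamma_1^{\otimes n}$, so only the terms $a=b$ contribute to $\mathcal F_n(\gamma_1^{\otimes n})$. By (8) and (15), each is at most

$$
\mathrm{poly}(n)\,e^{-nD_1-\sqrt nt_a}\,e^{mD_2+\sqrt n(t_a+\theta-\mu)}\,\gamma_2^{\otimes m}.
$$

This proves (11).

*Step 4: the limit.* By construction, $A_n\rightharpoonup A$ implies $\mathcal F_n^*(A_n)\to\Lambda_s(A)$. In particular $M_n\to\Lambda_s(1)$.

Take any sequence $h^{(n)}\in\mathcal C$, with limit $h$. Up to phases, the corresponding unitaries converge to $W_i(h)$. So (14) gives the first bound in (12). Moreover, whenever $A_n\rightharpoonup A$,

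$$
\operatorname{Tr}A_n\mathcal F_n(\rho_{1,h^{(n)}})\to\varphi_{1,h}(\Lambda_s(A)),\qquad\operatorname{Tr}A_n\rho_{2,h^{(n)}}\to\varphi_{2,h}(A).
$$

For trace distance, apply this to optimal tests $A_n$ and use (14).

For fidelity, clipping the spectrum of $A$ to $[\eta,1/\eta]$ increases the expression in (1) by at most $O(\eta)$. Choose nearly optimal $A_n$ with spectrum in this interval. The weak limits $A$ of $A_n$ and $A'$ of $A_n^{-1}$ satisfy $A'\ge A^{-1}$, because $\begin{pmatrix}A_n&1\\1&A_n^{-1}\end{pmatrix}\ge0$. Letting $\eta\downarrow0$ shows that the limiting fidelity is at least $F(\varphi_{1,h}\circ\Lambda_s,\varphi_{2,h})$. Again (14) applies. ∎

### E. Thermal implementation

Thermal implementations of covariant maps were developed in Ref. [22]. We need a version for maps that are only approximately trace preserving on one state. The proof uses Gaussian matrices with operator coefficients, in the spirit of Ref. [23], and a polar decomposition, as in Lemma 2 of Ref. [12].

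**Lemma 10 (Thermal implementation).** *Let $\mathcal G$ be completely positive and time-covariant, with $\mathcal G(\gamma_{\rm in})\le\eta\,\gamma_{\rm out}$. Put $M=\mathcal G^*(1)$. For every state $\rho$,*

$$
\inf_{\mathcal T\ \mathrm{thermal}}\|\mathcal T(\rho)-\mathcal G(\rho)\|_1\le\big(1+\sqrt{\operatorname{Tr}\rho M}\big)\sqrt{\operatorname{Tr}\rho(M-1)^2+\eta\operatorname{Tr}\rho M}.
$$

*Proof.* We may assume that input and output are one system, with Hamiltonian $H$. Otherwise use the map $X\mapsto\gamma_{\rm in}\otimes\mathcal G(\operatorname{Tr}_{\rm out}X)$ and the state $\rho\otimes\gamma_{\rm out}$.

By covariance, $\mathcal G$ has Kraus operators $K_1,\dots,K_r$ with $[H,K_j]=-\omega_jK_j$. The Gibbs condition then reads

$$
\sum_je^{-\beta\omega_j}K_jK_j^\dagger\le\eta .\tag{16}
$$

Take a bath with one block for each $x\in\{0,\dots,\ell\}^r$, of energy $x\cdot\omega$ and dimension $d_x=\lceil d\,e^{\beta x\cdot\omega}\rceil$. As $d\to\infty$, its Gibbs state $\gamma_B$ gives all blocks equal weight.

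Let $B_j$ map block $x$ to block $x+e_j$ by a matrix of centred complex Gaussians of variance $1/d_{x+e_j}$, and by zero if that block is absent. All entries are independent. For the maximally mixed state $\kappa_x$ on an interior block, Wick's formula gives

$$
\mathbb E\operatorname{Tr}\kappa_xB_i^\dagger B_j=\delta_{ij},\qquad
\mathbb E\operatorname{Tr}\kappa_xB_i^\dagger B_jB_k^\dagger B_l=\delta_{ij}\delta_{kl}+\delta_{il}\delta_{jk}\frac{d_{x+e_i-e_j}}{d_{x+e_i}}.
$$

The last ratio tends to $e^{-\beta\omega_j}$. On boundary blocks some of these terms are absent, and those blocks have limiting weight $O(r/\ell)$.

The operator $Y=\sum_jK_j\otimes B_j$ commutes with the total energy. Put $\varrho=\rho\otimes\gamma_B$, and let first $d\to\infty$ and then $\ell\to\infty$. We obtain $\mathbb E\operatorname{Tr}_BY\varrho Y^\dagger\to\mathcal G(\rho)$ and

$$
\mathbb E\operatorname{Tr}\varrho(Y^\dagger Y-1)^2\to\operatorname{Tr}\rho(M-1)^2+\sum_{i,j}e^{-\beta\omega_j}\operatorname{Tr}\rho K_i^\dagger K_jK_j^\dagger K_i .
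$$

By (16), the last sum is at most $\eta\operatorname{Tr}\rho M$.

Write $Y=U|Y|$ with $U$ an energy-conserving unitary. Since $|y-1|\le|y^2-1|$ for $y\ge0$,

$$
\|(Y-U)\varrho^{1/2}\|_2^2\le\operatorname{Tr}\varrho(Y^\dagger Y-1)^2 .
$$

Also $\|Y\varrho Y^\dagger-U\varrho U^\dagger\|_1\le(1+\|Y\varrho^{1/2}\|_2)\,\|(Y-U)\varrho^{1/2}\|_2$. Taking expectations and using Cauchy–Schwarz proves the bound for the average of the thermal operations defined by $U$.

This average is a limit of finite uniform mixtures. Each such mixture is thermal, since a degenerate bath register can control the choice of $U$. ∎

### F. Achievability

The case $\mu=+\infty$ is trivial. Otherwise fix a real $\mu'>\mu$ and $0<\theta<\min\{1,\mu'-\mu\}$. Take $N$ from Lemma 9 and put $\zeta=\theta/N^2$.

The lifted maps need not be covariant. To repair this we use $k=\lfloor\kappa n\rfloor$ input copies as a clock, with $\kappa>0$ small. We must keep their free energy, since losing it would cost far more than $\sqrt n$.

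*The clock.* Let $G_1$ be the stabiliser of $\rho_1$. There is a covariant measurement $O(dg)$ on $k$ copies whose outcome on $\rho_1^{\otimes k}$ lies within $c/\sqrt k$ of $G_1$ with probability at least $1-\zeta$. The constant $c$ does not depend on $k$.

To construct it, apply $\mathcal U_{g'}^{-1}$ for a Haar-random $g'$. Estimate the single-copy state by tomography, with mean square error $O(1/k)$. Choose $\hat g$ with $\mathcal U_{\hat g}\rho_1$ nearest to the estimate, and report $g'\hat g$. The orbit map embeds the compact manifold $G/G_1$, so its inverse is Lipschitz. Chebyshev's inequality gives the claim.

On the clock, let $\Pi=1\{Z^{(k)}>-b\}$. This projection commutes with the Hamiltonian. By Lemma 8 and Eq. (8), we can choose $b$, independently of $\kappa$, so that for large $k$

$$
\|\Pi\rho_1^{\otimes k}\Pi-\rho_1^{\otimes k}\|_1\le\zeta,\qquad\operatorname{Tr}\Pi\gamma_1^{\otimes k}\le e^{-kD_1+b\sqrt k}.\tag{17}
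$$

*The covariant map.* Apply Lemma 9 to the other $n'=n-k$ copies, with rate $R'=R/(1-\kappa)$, offset $\mu'$, and $\mathcal C$ the ball of radius $c/\sqrt\kappa$. Call the resulting map $\mathcal F$, and put $M=\mathcal F^*(1)$.

For $X$ on these copies and the battery, let $X_0=\langle0|X|0\rangle$. With $\gamma_{\rm out}$ the Gibbs state of output and battery, define

$$
\mathcal F'(X)=\mathcal F(X_0)\otimes|1\rangle\langle1|+\operatorname{Tr}[(1-M)_+X_0]\,\gamma_{\rm out}.
$$

Then $\mathcal F'^*(1)=\max\{M,1\}\otimes|0\rangle\langle0|$. For $Y$ on the clock, define

$$
\mathcal G(X\otimes Y)=\int_G\operatorname{Tr}[\Pi\,O(dg)\,\Pi\,Y]\ \mathcal U_g\circ\mathcal F'\circ\mathcal U_g^{-1}(X),
$$

where $\mathcal U_g$ acts trivially on the battery. Free evolution of the battery, before or after, does not affect $\mathcal F'$. Hence $\mathcal G$ is exactly time-covariant.

*Gibbs weight.* By (11) and (17), $\mathcal G(\gamma_{\rm in})\le\eta_n\gamma_{\rm out}$ with

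$$
\eta_n=e^{-kD_1+b\sqrt k}+\mathrm{poly}(n)\exp\big[\sqrt n\,\mu_n+b\sqrt k-\sqrt{n'}(\mu'-\theta)\big].
$$

We have $D_1>0$ and $\mu<\mu'-\theta$. So $\eta_n\to0$ for every sufficiently small $\kappa$.

*Normalisation and error.* Let $\rho$ be the whole input, and complete the clock measurement with the outcome $1-\Pi$. With probability at least $1-2\zeta$, the outcome satisfies $g^{-1}=e^{-ih/\sqrt{n'}}g_1$ for some $h\in\mathcal C$ and $g_1\in G_1$. By (S), $g_1$ fixes both states, so (12) applies to these outcomes.

The Kadison–Schwarz inequality for the clock measurement gives

$$
\lim\operatorname{Tr}\rho(\mathcal G^*(1)-1)^2\le\theta+2\zeta N^2=3\theta.
$$

Convexity and monotonicity of $\delta$ give

$$
\lim\delta\big(\mathcal G(\rho),\rho_2^{\otimes m}\otimes|1\rangle\langle1|\big)\le E_{R'}(\mu')+\theta+2\zeta.
$$

By Lemma 10, thermal operations reproduce $\mathcal G(\rho)$ with limiting trace-norm error $O(\sqrt\theta)$, with an absolute constant. Now let $\kappa\downarrow0$, then $\theta\downarrow0$, and then $\mu'\downarrow\mu$. Lemma 1 gives $\lim\epsilon(n,m,w)\le E_R(\mu)$. Together with Sec. V C, this proves Theorem 2. ∎

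## VI. Conclusions and outlook

Under the symmetry condition (S), the limiting error of thermal operations with a coherent target is an optimisation on a Gaussian system. At this order, thermal operations are as powerful as covariant Gibbs-preserving channels. They can be strictly weaker than either constraint alone would suggest.

Several questions remain. We have no closed form for $E_R$ for general mixed states. We have not shown that $E_R$ increases strictly above its lowest value, which would remove the exceptional errors from the second-order expansion in Corollary 3. Finally, our compactness arguments give no speed of convergence, so they do not reach the moderate and large deviation regimes treated in Ref. [7] for incoherent targets.

## Appendix A: Proof of Lemma 1

Condition (5) weakens as $\mu$ decreases, which gives monotonicity.

*Changing $\mu$.* Write $Z_2=\phi(v)$, so that $\|v\|^2=RV_2$. Conjugation by the Fock space displacement with vector $-sv/(2\|v\|^2)$ adds a constant to each field. It defines an automorphism $\alpha_s$ of $\mathcal M_2$ that commutes with conjugation by $W_2(h)$ and sends $Z_2$ to $Z_2-s$. The overlap of the vacuum with the displaced vacuum gives

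$$
F(\varphi_2\circ\alpha_s,\varphi_2)\ge e^{-s^2/(4RV_2)}.\tag{A1}
$$

If $\Lambda$ is admissible for $(R,\mu)$, then $\Lambda\circ\alpha_s$ is admissible for $(R,\mu+s)$. Its error is $\delta(\varphi_1\circ\Lambda,\varphi_2\circ\alpha_{-s})$. This gives continuity at finite $\mu$.

*Changing $R$.* The fields $\hat h_2$ and $\hat L_2$ commute. After a symplectic change of basis, their oscillator parts are therefore combinations of positions. Dilating these positions and all classical variables by $c>0$ gives an automorphism $\vartheta_c$ that multiplies each of these fields by $c$. Also $\varphi_2\circ\vartheta_c\to\varphi_2$ in norm as $c\to1$.

The map $\Lambda\circ\vartheta_c$ is admissible for $(R/c^2,\mu)$. This gives continuity in $R$, uniformly in $\mu$.

*The endpoint $-\infty$.* Given a covariant $\Lambda$, put $P=1\{Z_1>-s\}$ and $Q=1\{Z_2\le s\}$. The map $A\mapsto P\Lambda(QAQ)P$ is admissible for $\mu=-2s$. Indeed, the left side of (5) vanishes for $t\ge-s$, and is at most $P$ for $t<-s$. Its output converges in norm to $\varphi_1\circ\Lambda$ as $s\to\infty$.

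*The endpoint $+\infty$.* Use the test $1\{Z_2+\mu>t\}$ in (1). By (5), every admissible map satisfies

$$
T(\varphi_1\circ\Lambda,\varphi_2)\ge\sup_t\Big[\Phi\Big(\frac t{\sqrt{V_1}}\Big)-\Phi\Big(\frac{t-\mu}{\sqrt{RV_2}}\Big)\Big].\tag{A2}
$$

This tends to $1$ as $\mu\to\infty$. The Fuchs–van de Graaf inequalities $1-\sqrt F\le T\le\sqrt{1-F}$ give the same for infidelity. They hold for subnormalised outputs, as one sees by placing the missing weight in an orthogonal summand. ∎

## Appendix B: Proof of Theorem 4

The lower bound in part 1 is (A2). The upper bounds rest on the following lemma. Its interpolation step is related to Ameur's theorem on Hilbert couples [24] and to the comparison of Gaussian shift models in Ref. [10]. The extra requirement here is that $Z$ be transmitted without noise.

**Lemma 11 (Resonant channel).** *If $R\le R_{\rm coh}$ and $V_1=RV_2$, there is a unital normal completely positive map $\Lambda_0$ satisfying (4), such that $\varphi_1\circ\Lambda_0=\varphi_2$ and $\Lambda_0(f(Z_2))=f(Z_1)$ for all bounded Borel $f$.*

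*Proof.* Absorb $\sqrt R$ into $L_2$ and $h_2$. Let $\mathfrak X_i$ be the space of complex matrices with $\operatorname{Tr}\rho_iX=0$, modulo those with $X\rho_i=\rho_iX=0$. It carries the forms

$$
\langle X,Y\rangle_t=t\operatorname{Tr}\rho_iX^\dagger Y+(1-t)\operatorname{Tr}\rho_iYX^\dagger,\qquad0\le t\le1,
$$

which are positive definite for $0<t<1$. Write $|X|_t^2=\langle X,X\rangle_t$ and $c_{i,h}(X)=\operatorname{Tr}\rho_i[h_i,X]$.

Call a linear map $\Gamma:\mathfrak X_2\to\mathfrak X_1$ *consistent* if, for all $X$ and $h$,

$$
c_{1,h}(\Gamma X)=c_{2,h}(X),\qquad\langle L_1,\Gamma X\rangle_t=\langle L_2,X\rangle_t .\tag{B1}
$$

This notion does not depend on $t$, because $\langle L_i,X\rangle_t=\langle L_i,X\rangle_1-(1-t)c_{i,h}(X)$ for the element $h$ given by $\beta$ times the Hamiltonians.

*One value of $t$.* Fix $0<t<1$. For $h\in\mathfrak g+i\mathfrak g$, let $Y_{i,h}$ represent $c_{i,h}$ in $\langle\cdot,\cdot\rangle_t$. In the eigenbasis of $\rho_i$ one finds $|Y_{i,h}|_t^2=I_t(\rho_i,h_i)$. Also $Y_{i,h}\perp L_i$, since $c_{i,h}(L_i)=0$.

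By (2) and the equality of variances, $Y_{1,h}+sL_1\mapsto Y_{2,h}+sL_2$ is a well-defined contraction. Extend it by zero on the orthogonal complement. Its adjoint $\Gamma_t$ is a consistent contraction for $|\cdot|_t$.

*All values at once.* We claim that some consistent $\Gamma$ contracts both $|\cdot|_1$ and $|\cdot|_0$. Consider the pairs of Hermitian forms on $\mathfrak X_2$ that dominate $(|\Gamma\cdot|_1^2,|\Gamma\cdot|_0^2)$ for some consistent $\Gamma$. This set is convex and upward closed. It is closed because $|\cdot|_{1/2}$ is a norm.

If the claim fails, strict separation gives matrices $P,Q\ge0$ with

$$
\inf_{\Gamma\ \text{consistent}}\operatorname{Tr}(P\Gamma^\dagger A_1\Gamma+Q\Gamma^\dagger B_1\Gamma)>\operatorname{Tr}(PA_2+QB_2).\tag{B2}
$$

Here $A_i$ and $B_i$ are the matrices of $|\cdot|_1^2$ and $|\cdot|_0^2$ on $\mathfrak X_i$. Adding small multiples of the identity, we may assume $P,Q>0$. Simultaneous diagonalisation then gives a basis $v_j$ and numbers $0<t_j<1$ with

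$$
P=\sum_jt_jv_jv_j^\dagger,\qquad Q=\sum_j(1-t_j)v_jv_j^\dagger .
$$

Define $\Gamma v_j=\Gamma_{t_j}v_j$. This map is consistent, since (B1) can be checked on a basis. It satisfies $\sum_j|\Gamma v_j|_{t_j}^2\le\sum_j|v_j|_{t_j}^2$, which contradicts (B2). The claim follows.

Averaging $\Gamma$ with $X\mapsto(\Gamma X^\dagger)^\dagger$ preserves consistency and both contractions. So we may assume that $\Gamma$ preserves Hermiticity. At $t=1/2$ we have $\langle L_1,\Gamma L_2\rangle=|L_2|^2=|L_1|^2$ and $|\Gamma L_2|\le|L_2|$. Hence $\Gamma L_2=L_1$.

*The channel.* The map $X\Omega_2\mapsto(\Gamma X)\Omega_1$ is a contraction between the one-particle spaces. Dilate it to an isometry and take the vacuum expectation on the added modes. This multimode pure-loss channel is normal, unital and completely positive, and for Hermitian $X$

$$
\Lambda_0(e^{i\hat X})=e^{i\widehat{\Gamma X}}\,e^{-(|X|_1^2-|\Gamma X|_1^2)/2}.
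$$

So it maps $\mathcal M_2$ into $\mathcal M_1$, and $\varphi_1\circ\Lambda_0=\varphi_2$. The first equation in (B1) gives (4) on exponentials of fields, and hence on $\mathcal M_2$. Finally, $\Gamma L_2=L_1$ gives $\Lambda_0(e^{isZ_2})=e^{isZ_1}$, which extends to Borel functions by normality. ∎

*Part 1.* Suppose $R\le R_{\rm coh}$ and $V_1\ne RV_2$. On the side with the smaller variance, adjoin to $\mathfrak X_i$ a Hermitian vector $e$. Take it orthogonal to $\mathfrak X_i$ for all $t$, with $|e|_t^2=|V_1-RV_2|$ and $c_{i,h}(e)=0$. Enlarge the one-particle space accordingly. The field $y$ of $e$ is an independent classical Gaussian variable.

If $V_1>RV_2$, the proof of Lemma 11 applies verbatim with $Z_2+y$ in place of $Z_2$. Put $\Lambda(A)=\Lambda_0(A\,1\{y\ge\mu\})$. Condition (5) holds because

$$
1\{Z_2+\mu>t\}\,1\{y\ge\mu\}\le1\{Z_2+y>t\}.
$$

If $V_1<RV_2$, it applies with $Z_1-y$ in place of $Z_1$. Put $\Lambda(A)=\mathbb E_y[1\{y\ge\mu\}\Lambda_0(A)]$. Condition (5) holds because

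$$
1\{y\ge\mu\}\,1\{Z_1-y+\mu>t\}\le1\{Z_1>t\}.
$$

In both cases $\Lambda$ is covariant and $\varphi_1\circ\Lambda\le\varphi_2$. The trace error is the missing weight $\Pr(y<\mu)$, which is the stated bound.

*Parts 2 and 3.* The two distances vanish together. Part 1 and Lemma 11 prove the "if" directions.

If $E_R(-\infty)=0$, Theorem 2 with a sufficient supply of work gives conversion at rate $R$ with vanishing error. Preparing and discarding the battery are covariant, so $R\le R_{\rm coh}$ by Ref. [10]. For finite $\mu$, the right side of (A2) is positive unless $V_1=RV_2$ and $\mu\le0$. This proves the converses.

*Part 4.* By part 3 we may take $\mu>0$. The map $\Lambda_0\circ\alpha_\mu$ is admissible, and by (A1) its fidelity is at least $e^{-\mu^2/(4V_1)}$.

Conversely, for admissible $\Lambda$ let $p$ be the law of $Z_2+\mu$ under $\varphi_1\circ\Lambda$. By (5), its upper tails are bounded by those of $N(0,V_1)$. For $\lambda>0$, data processing and Cauchy–Schwarz give

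$$
F\le\Big(\int e^{\lambda x}p(dx)\Big)\,\varphi_2\big(e^{-\lambda(Z_2+\mu)}\big)\le e^{\lambda^2V_1-\lambda\mu}.
$$

Take $\lambda=\mu/(2V_1)$. ∎

## Appendix C: Proofs of Theorems 5 and 6

For pure states, $\mathcal M_i=B(\mathfrak F_i)$ and $\varphi_i$ is given by the vacuum vector $o_i$. Since the gaps are commensurate, (4) is exactly covariance under $e^{isZ_1}$ and $e^{isZ_2}$. For a density $B$, write $F(f_1,B)=(\int\sqrt{f_1B})^2$.

### 1. Proof of Theorem 5

*Optimality.* Put $Y=Z_2+\mu$. By the covariant Stinespring theorem [25], an admissible map has the form $\Lambda(A)=\mathsf V^\dagger(A\otimes1)\mathsf V$. Here $\mathsf V$ is a contraction, and there is a self-adjoint $\Sigma$ on the environment with

$$
\mathsf Ve^{isZ_1}=(e^{isY}\otimes e^{is\Sigma})\mathsf V.
$$

Condition (5) gives $1\{Y>t,\ Y+\Sigma\le t\}\mathsf V=0$ for every rational $t$. Hence $1\{\Sigma<0\}\mathsf V=0$.

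The fidelity is $\|(\langle o_2|\otimes1)\mathsf Vo_1\|^2$. If it is non-zero, it equals $|\langle o_2\otimes\chi,\mathsf Vo_1\rangle|^2$ for a unit vector $\chi$ on which $\Sigma\ge0$. Let $\pi$ be the law of $\Sigma$ in $\chi$. Then $Y+\Sigma$ has density $\pi*f_2$ in $o_2\otimes\chi$.

The contraction $\mathsf V$ intertwines the spectral projections of $Z_1$ and $Y+\Sigma$. Applying Cauchy–Schwarz on each cell of a partition of $\mathbb R$, and refining, bounds the fidelity by $F(f_1,\pi*f_2)$.

*Achievability.* Represent $Z_1$ and $Y$ as positions of single modes, with wavefunctions $\sqrt{f_1}$ and $\sqrt{f_2}$. Discard the other input modes, and prepare the other output modes in the vacuum. For $B=\pi*f_2$, use the Kraus operators

$$
(K_\omega\psi)(y)=\sqrt{f_2(y)/B(y+\omega)}\ \psi(y+\omega),
$$

integrated against $\pi(d\omega)$. Together they define an isometry $L^2(\mathbb R)\to L^2(\mathbb R)\otimes L^2(\pi)$. Each lowers the position by $\omega\ge0$, so the channel is admissible. By Jensen's inequality its fidelity is

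$$
\int\pi(d\omega)\Big(\int f_2(x-\omega)\sqrt{f_1(x)/B(x)}\,dx\Big)^2\ge F(f_1,B).
$$

The supremum over subprobability measures $\pi$ is attained, by vague compactness and dominated convergence. A maximiser has mass one. This proves (6).

*Closed form.* Let $RV_2\ge V_1$. Let $B_0$ be the density of $N(\mu_+,RV_2)$, which corresponds to a point mass at $\omega_0=\mu_+-\mu$. Then

$$
\sqrt{f_1(x)/B_0(x)}\propto e^{-a(x-\mu_+)^2-b(x-\mu_+)},\qquad a=\frac14\Big(\frac1{V_1}-\frac1{RV_2}\Big)\ge0,\qquad b=\frac{\mu_+}{2V_1}.
$$

Its integral against $f_2(x-\omega)$ is proportional to $\exp[-(as^2+bs)/(1+2aRV_2)]$, where $s=\omega-\omega_0$. On $\omega\ge0$ this is largest at $\omega_0$. So for every $B=\pi*f_2$,

$$
\int\sqrt{f_1B}\le\frac12\int\sqrt{f_1B_0}+\frac12\int B\sqrt{f_1/B_0}\le\int\sqrt{f_1B_0}.
$$

Evaluating the last integral gives (7). ∎

### 2. Proof of Theorem 6

By Theorem 4, $E_C(-\infty)=0$, so $R_n^*(\epsilon)\to C$. The convergence $R_n^{\rm GP}(\epsilon)\to C$ is proved in Ref. [14]. Let $\mu^*$ be the largest solution of $E_C(\mu)=\epsilon$. By Theorem 2,

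$$
\limsup_{n\to\infty}\sqrt n\,D_2\,(R_n^*(\epsilon)-C)\le\mu^*.\tag{C1}
$$

*A better density.* Call a positive continuous density *feasible* if its distribution function is at most that of $f_2$. At $\mu=\mu^*$, let $\pi$ be optimal in (6). Then $B_0=\pi*f_2$ is feasible, and $F(f_1,B_0)=1-\epsilon$. Moving a little mass from smaller to larger values of $f_1/B_0$ strictly increases the fidelity. We check that this can be done feasibly.

If $\pi$ is the point mass at zero, then $f_1/B_0$ is strictly increasing on some interval, because the variances differ. Moving mass to the right within that interval preserves feasibility.

Otherwise the feasibility inequality is strict everywhere, so every sufficiently small multiple of a compactly supported continuous perturbation of zero integral is allowed. Moreover $B_0\ne f_1$, because normal distribution functions with different variances cross. So $f_1/B_0$ is not constant, and an improving move exists.

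Thus some feasible $B$ has $F(f_1,B)>1-\epsilon$. Shift both $B$ and $f_2$ to the right by $3\theta$. For small $\theta>0$ the strict inequality persists, now with $\mu=\mu^*+3\theta$.

*A Gibbs-preserving protocol.* Let $u$ be the increasing map that transports $B$ to $f_2$. Feasibility means $u(x)\le x$. Choose finitely many consecutive intervals $I_a$ of length $\theta$ such that

$$
\Big(\sum_a\sqrt{\textstyle\int_{I_a}f_1\int_{I_a}B}\,\Big)^2>1-\epsilon.\tag{C2}
$$

Take $m=\lfloor Cn+(\mu^*+\theta)\sqrt n/D_2\rfloor$. Let $e_a$ and $e_a'$ be the normalised components of the input and target vectors in the respective spectral subspaces

$$
\frac{-\ln\gamma_1^{\otimes n}-nD_1}{\sqrt n}\in I_a,\qquad\frac{-\ln\gamma_2^{\otimes m}-mD_2}{\sqrt n}+\mu\in u(I_a).
$$

The operator $K=\sum_a|e_a'\rangle\langle e_a|$ is a partial isometry. Since $u(x)\le x$,

$$
K\gamma_1^{\otimes n}K^\dagger\le e^{mD_2-nD_1+\sqrt n(\theta-\mu)}\gamma_2^{\otimes m}\le e^{-\theta\sqrt n}\gamma_2^{\otimes m}.
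$$

Therefore

$$
X\mapsto KXK^\dagger+\operatorname{Tr}[(1-K^\dagger K)X]\,\frac{\gamma_2^{\otimes m}-K\gamma_1^{\otimes n}K^\dagger}{1-\operatorname{Tr}K\gamma_1^{\otimes n}K^\dagger}
$$

is a Gibbs-preserving channel. By the classical central limit theorem, the contribution of its first term to the fidelity converges to the left side of (C2). Hence

$$
\liminf_{n\to\infty}\sqrt n\,D_2\,(R_n^{\rm GP}(\epsilon)-C)\ge\mu^*+\theta.
$$

Comparing with (C1) proves the theorem. ∎
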